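# MULTIDIMENSIONAL SCALING WITH STRICTLY CONVEX SEMIALGEBRAIC GAUGES CONVERGES IN THREE DIMENSIONS, BUT NOT ALWAYS IN FOUR

Claude

*Autonomous unpublished manuscript*

De Leeuw's convergence theorem for metric scaling in Minkowski spaces concerns function values and accumulation points. We determine in which dimensions it extends to convergence of the configurations, when the gauge is strictly convex and semialgebraic and each step is computed exactly. In at most three dimensions the configurations converge, for all data and all starts. In each higher dimension there is a continuously differentiable norm of this class for which four objects, started in a suitable symmetric position, rotate forever while the loss decreases to zero.

## 1: INTRODUCTION

We are given dissimilarities $\delta_{ij}\ge0$ and weights $w_{ij}\ge0$ for the pairs $i<j$ of $n$ objects. The pairs of positive weight are assumed to form a connected graph. A *configuration* is an $n\times p$ matrix $X$ whose rows $x_i$ sum to zero. Its distances are $d_{ij}(X)=\phi(x_i-x_j)$, where $\phi$ is a *gauge*: a convex, positively homogeneous function that is positive away from the origin. Put

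$$\sigma(X)=\sum_{i<j}w_{ij}(\delta_{ij}-d_{ij}(X))^2,\qquad \rho(X)=\sum_{i<j}w_{ij}\delta_{ij}d_{ij}(X),\qquad \eta^2(X)=\sum_{i<j}w_{ij}d_{ij}^2(X).$$

The algorithm that we study for decreasing the *loss* $\sigma$ is

$$Y^k\in\partial\rho(X^k),\qquad X^{k+1}\ \text{minimizes}\ \tfrac12\eta^2(X)-\langle X,Y^k\rangle. \tag{1}$$

For Euclidean distances this is the B-matrix algorithm of De Leeuw (1977), now called SMACOF. In general, if $\rho(X^0)>0$, then $X^k/\eta(X^k)$ is the sequence of his theorem 6.7, which goes back to Robert (1967). By that theorem $\eta(X^k)$ has a positive limit, so the normalization does not affect convergence.

We ask whether $X^k$ converges, and impose two conditions on the gauge. It must be *strictly convex*, meaning that its unit sphere contains no segment. Without this condition there are trivial counterexamples: for two objects and the maximum norm, (1) allows $x_1-x_2$ to jump about on one side of a square. It must also be *semialgebraic*, meaning that its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. This prevents us from drawing an infinite spiral into the gauge by hand.

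Under these conditions the answer is decided by $p$. Theorem 4.2 gives convergence for $p\le3$ and any number of objects. Theorem 6.3 gives a counterexample with four objects for every $p\ge4$.

## 2: PREVIOUS WORK

De Leeuw (1977) proves that $X^{k+1}-X^k\to0$ in the Euclidean case. He notes that this leaves room for a continuum of limit points, and that his theorem for general gauges is weaker still. The Euclidean analysis is continued in De Leeuw (1988, 2024). Groenen, Mathar, and Heiser (1995) give majorization algorithms for $\ell_q$ distances.

Recursion (1) is an instance of the difference-of-convex algorithm. For semialgebraic problems, convergence of the whole sequence has been proved by Le Thi, Huynh, and Pham Dinh (2018), Liu, Pong, and Takeda (2019), and Niu (2022). These theorems need a strongly convex component, or a proximal term that supplies one. Our conditions give neither strong convexity nor a Lipschitz gradient. A nested $\ell_4$ and $\ell_{3/2}$ norm on $R^3$ already lacks both.

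Nonconvergent descent sequences for smooth functions are constructed by Absil, Mahony, and Andrews (2005) and by Bolte and Pauwels (2022). Those constructions are not semialgebraic. We know of no earlier result that identifies a critical dimension for (1).

Three ideas are borrowed. Section 3 follows a semialgebraic curve of worst points, as Kurdyka (1998) does for gradients. Section 6 compares the algorithm with a gradient flow in a Hessian metric; see Alvarez, Bolte, and Brahic (2004) for such flows, and Niu (2026) for continuous-time versions of the difference-of-convex algorithm. The rotation in our example is a geometric phase of the kind described by Pancharatnam (1956) and Berry (1984).

## 3: PROBLEM REDUCTION: ONE PAIR AT A TIME

In this section $p$ is arbitrary and $\phi$ is any semialgebraic gauge. We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line. For the following facts see Bochnak, Coste, and Roy (1998), and for part d Pawłucki (1984).

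**Fact 3.1:**

a) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of the line is a finite union of points and intervals. A semialgebraic family of nonempty sets has a semialgebraic selection.

b) A semialgebraic function on the plane is analytic on a dense open set. A nowhere dense semialgebraic subset of the plane is an analytic arc near all but finitely many of its points.

c) A bounded semialgebraic function of small $t>0$ is an analytic function of $t^{1/N}$ near zero, for some integer $N$.

d) Suppose $g$ is continuous and semialgebraic on $I\times[0,c)$, with $I$ an open interval. For all but finitely many $t_0\in I$ there is an $N$ such that $g(t,\tau^N)$, $\tau\ge0$, extends analytically to a neighbourhood of $(t_0,0)$.

Define

$$f=\tfrac12\eta^2-\rho,\qquad E(X,Y)=\tfrac12\eta^2(X)-\langle X,Y\rangle,\qquad \Gamma(X,Y)=E(X,Y)-\min_Z E(Z,Y).$$

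Thus $2f$ and $\sigma$ differ by a constant. If $Y\in\partial\rho(X)$, then $\langle Z,Y\rangle\le\rho(Z)$ for all $Z$, with equality at $X$. Hence

$$\varepsilon_k:=f(X^k)-f(X^{k+1})\ \ge\ \Gamma(X^k,Y^k)\ \ge\ 0. \tag{2}$$

In particular the loss does not increase, and $X^k$ is bounded.

**Theorem 3.2:** There is a $\gamma\in(0,\frac12)$ such that $\sum\varepsilon_k^\gamma<\infty$.

**Proof:** Let $f_\infty=\lim f(X^k)$ and $t_k=f(X^k)-f_\infty$. We may assume that all $t_k$ are positive. The compact set of pairs $(X,Y)$ with $f(X)=f_\infty+t$ and $Y\in\partial\rho(X)$ is then nonempty for all small $t>0$. Select a minimizer $(X_t,Y_t)$ of $\Gamma$ on this set, semialgebraically in $t$. By fact 3.1c its derivative is $O(t^{\alpha-1})$ for some $\alpha\in(0,\frac12]$.

Let $t/2\le s<t$. Because $\langle X_t,Y_t-Y_s\rangle\ge0$,

$$\begin{aligned}\Gamma(X_t,Y_t)&\ge E(X_t,Y_t)-E(X_s,Y_t)=t-s+\langle X_s,Y_t-Y_s\rangle\\&\ge t-s-\langle X_t-X_s,Y_t-Y_s\rangle\\&\ge t-s-C(t-s)^2t^{2\alpha-2}.\end{aligned}$$

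Take $t-s$ to be a small multiple of $t^{2-2\alpha}$. With (2) this gives $\varepsilon_k\ge ct_k^{2-2\alpha}$ for large $k$. Choose $\gamma\in(0,\frac12)$ such that $\beta=(2-2\alpha)(1-\gamma)<1$. Then

$$\varepsilon_k^\gamma\le C\varepsilon_kt_k^{-\beta}\le C\int_{t_{k+1}}^{t_k}t^{-\beta}\,dt,$$

and these integrals have a finite sum. //

**Theorem 3.3:** Suppose $w_{ij}>0$.

a) The distances $d_{ij}(X^k)$ converge.

b) If their limit is positive, let $v_k=(x_i^k-x_j^k)/d_{ij}(X^k)$ for large $k$. There are $y_k\in\partial\phi(v_k)$ with

$$\sum_k\,(1-\langle v_k,y_{k+1}\rangle)^\gamma<\infty. \tag{3}$$

**Proof:** The matrix $Y^k$ is a subgradient of $\frac12\eta^2$ at $X^{k+1}$. By the sum and chain rules there are $y_{ij}\in\partial\phi(x_i^{k+1}-x_j^{k+1})$ such that $\langle X,Y^k\rangle=\sum w_{ij}d_{ij}^{k+1}\langle x_i-x_j,y_{ij}\rangle$ for all $X$. Here $d_{ij}^k=d_{ij}(X^k)$. Substitution gives

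$$\Gamma(X^k,Y^k)=\sum_{i<j}w_{ij}\Big\{\tfrac12(d_{ij}^k-d_{ij}^{k+1})^2+d_{ij}^{k+1}\big(d_{ij}^k-\langle x_i^k-x_j^k,y_{ij}\rangle\big)\Big\}.$$

Both terms in braces are nonnegative, so both are $O(\varepsilon_k)$ when $w_{ij}>0$. Theorem 3.2 applied to the first gives part a, and applied to the second gives part b. //

## 4: THE THREE-DIMENSIONAL CASE

Condition (3) involves only the unit sphere of $\phi$. This is why the number of objects plays no further role.

**Theorem 4.1:** Suppose $\phi$ is a strictly convex semialgebraic gauge on $R^p$, with $p\le3$. If $\phi(v_k)=1$, $y_k\in\partial\phi(v_k)$, and (3) holds with $0<\gamma<\frac12$, then $v_k$ converges.

**Proof:** Passing to $(\phi(x)^2+|x'|^2)^{1/2}$ if necessary, we may take $p=3$. By (3), compactness, and strict convexity, $v_{k+1}-v_k\to0$. The set $\Omega$ of limit points is therefore connected. Suppose that it has more than one point. Then it has no isolated points.

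Take a plane that passes through a point of $\Omega$ and misses the origin. Near that point we identify the sphere with the plane by radial projection. The restriction $g$ of $\phi$ to the plane is strictly convex, Lipschitz, and semialgebraic. For a segment from $x'$ to $x$ put

$$\ell(x',x)=\int_0^1\sqrt{h''(t)}\,dt,\qquad h(t)=g(x'+t(x-x')).$$

The second derivative exists at all but finitely many $t$.

*Step 1: the lengths $\ell$ are summable.* Let $y'\in\partial\phi(x')$ and $\beta=\phi(x)-\langle x,y'\rangle$. Convexity gives $\int(1-t)h''\le\beta$, and the Lipschitz property gives $\int h''\le C$. If $0<\beta<\frac12$, split the integral at $1-\beta$ and apply the Cauchy-Schwarz inequality to both parts. This gives

$$\ell(x',x)\le\sqrt{\beta\log(1/\beta)}+\sqrt{C\beta}\le C\beta^\gamma.$$

If $\beta=0$, then $x=x'$. By (3), the values of $\ell$ for the steps inside our neighbourhood have a finite sum.

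*Step 2: a sufficient condition for a contradiction.* Suppose there are a disc $U$ centred at a point $x^*\in\Omega$, and a continuous map $\Theta$ on $U$, injective on $\Omega\cap U$, such that

$$|\Theta(x)-\Theta(x')|\le C\ell(x',x)\qquad(x,x'\in U). \tag{4}$$

Take a concentric closed disc $B\subset U$, of radius $2b$, that does not contain all of $\Omega$. The sequence makes arbitrarily late runs inside $B$ that begin arbitrarily close to $x^*$ and end at distance at least $b$ from it. By step 1 the change of $\Theta$ along these runs tends to zero. Their endpoints accumulate at a second point of $\Omega\cap U$ with the value $\Theta(x^*)$, which is impossible. It remains to construct $\Theta$.

*Step 3: reduction to an arc.* Call a point *regular* if near it $g$ is $C^2$ with positive definite Hessian. At a regular point of $\Omega$ we can take $\Theta(x)=x$. So suppose $\Omega$ has no regular points.

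The gradient of $g$ is injective where it exists. By the constant rank theorem the Hessian cannot be singular on an open set, so the regular points are dense. By fact 3.1b we can choose $x^*$ and linear coordinates such that, near $x^*$, the set $\Omega$ lies on a semialgebraic analytic arc $M=\{(t,m(t))\}$.

Parametrize either side of $M$ by

$$x(t,\tau)=(t,\ m(t)\pm\tau^N),\qquad\tau\ge0.$$

After moving $x^*$ within $\Omega$, fact 3.1d lets us assume that $g\circ x$ is analytic up to $\tau=0$. For $\tau>0$ the gradient $y=\nabla g(x)$ has components

$$y_2=\pm\frac{\partial_\tau(g\circ x)}{N\tau^{N-1}},\qquad y_1=\partial_t(g\circ x)-m'y_2.$$

These are bounded, so they too are analytic up to $\tau=0$. Moreover $y(t,0)\in\partial g(x(t,0))$, since the subdifferential is closed. In these coordinates the Hessian of $g$ is the quadratic form $Q=\langle dx,dy\rangle$. It is positive semi-definite, with coefficients $Q_{tt},Q_{t\tau},Q_{\tau\tau}$ analytic up to $\tau=0$.

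*Step 4: $Q_{tt}(t,0)$ does not vanish identically.* Suppose it does, and suppress the argument $\tau=0$. For fixed $t$ let

$$D(s)=g(x(s))-g(x(t))-\langle y(t),x(s)-x(t)\rangle\ \ge0.$$

Then $D'(s)=\langle y(s)-y(t),x'(s)\rangle$. Because $\langle y',x'\rangle=0$, we find

$$D''(s)=(y_2(s)-y_2(t))\,m''(s).$$

Thus $D$, $D'$, and $D''$ vanish at $t$. Nonnegativity forces $D'''(t)=y_2'(t)m''(t)=0$. This holds for every $t$, so one of the two analytic factors vanishes identically. In either case $D''\equiv0$, and hence $D\equiv0$. This contradicts strict convexity.

*Step 5: construction of $\Theta$.* The zeros of $Q_{tt}(t,0)$ are isolated, so we can move $x^*$ again to make $Q_{tt}>0$ near it on both sides. On each side solve

$$\partial_\tau\Theta=\frac{Q_{t\tau}}{Q_{tt}}\,\partial_t\Theta,\qquad\Theta(t,0)=t,$$

by the method of characteristics. Then $d\Theta=(\partial_t\Theta/Q_{tt})\,Q(\partial_t,\cdot)$, and the Cauchy-Schwarz inequality gives $|d\Theta(\xi)|\le C\sqrt{Q(\xi,\xi)}$.

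The two solutions join to a continuous function on a small disc, injective on $M$. For a segment that meets $M$ finitely often, (4) follows by integration. Any other segment lies in $M$, by analyticity. On such a segment $h''=Q_{tt}\cdot(\Theta(x)-\Theta(x'))^2$, so (4) holds again. //

**Theorem 4.2:** Suppose $\phi$ is a strictly convex semialgebraic gauge on $R^p$, with $p\le3$. Then every sequence $X^k$ generated by (1) converges.

**Proof:** Let $w_{ij}>0$. If $d_{ij}(X^k)\to0$, then $x_i^k-x_j^k\to0$. Otherwise $x_i^k-x_j^k$ converges by theorems 3.3 and 4.1. Since the graph is connected and the rows sum to zero, $X^k$ converges. //

## 5: PROBLEM MANIPULATION: USE OF COMPLEX HOMOGENEITY

On a two-dimensional sphere an arc has two sides, which we treated separately. On a three-dimensional sphere a path can wind around the arc. We now arrange that each turn moves the path a little way along it.

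Identify $R^4$ with $\mathbb C^2$, keeping the real inner product. For $z=(z_1,z_2)$ with $z_1\ne0$ write

$$\theta=\arg z_1,\qquad u=a+ib=\frac{z_2}{2z_1},\qquad r=|u|.$$

A positive function $H(u)$ defines a homogeneous function $N_H(z)=|z_1|H(u)$. With it we associate a linear and a quadratic form on the $u$-plane,

$$\omega_H(\xi)=\frac{\langle\nabla H,i\xi\rangle}{H},\qquad G_H(\xi,\xi)=\nabla^2H(\xi,\xi)-\frac{\langle\nabla H,i\xi\rangle^2}{H}.$$

Call a homogeneous function *curved* at $z$ if it is $C^2$ near $z$ and its Hessian is positive semi-definite, with null space the real line through $z$.

**Theorem 5.1:** Where $H$ is $C^2$, the Hessian of $N_H$ is

$$|z_1|\,\big\{H\,(d\theta-\omega_H(du))^2+G_H(du,du)\big\}.$$

Thus $N_H$ is curved wherever $G_H$ is positive definite.

**Proof:** By complex homogeneity we may take $z_1=1$. Up to a radial component, which the Hessian ignores, a vector with $d\theta=\vartheta$ and $du=\xi$ is $\zeta=i\vartheta z+(0,2\xi)$. We have

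$$N_H(z+t\zeta)=|1+i\vartheta t|\;H\Big(u+\frac{t\xi}{1+i\vartheta t}\Big).$$

The second derivative at $t=0$ is $H\vartheta^2-2\vartheta\langle\nabla H,i\xi\rangle+\nabla^2H(\xi,\xi)$. Now complete the square. //

Let $\mu$ be the even $C^4$ function with $\mu(s)=|s|$ for $|s|\ge1$ and $\mu''(s)=\frac{35}{16}(1-s^2)^3$ for $|s|\le1$. For small $r>0$ define

$$h_1(u)=1+\tfrac12a^2+\tfrac12a^2b^2+a^3b+4r^6,\qquad h_2(u)=h_1(iu),\qquad s=\frac{h_1-h_2}{2r^8},$$

$$H=\tfrac12(h_1+h_2)+r^8\mu(s),\qquad F=H-1+ab\,r^4\mu'(s/2).$$

Put $H(0)=1$ and $F(0)=0$. Both functions are semialgebraic and invariant under $u\mapsto iu$. The function $H$ is a rounded maximum of $h_1$ and $h_2$, and

$$F=\tfrac12\max(a^2,b^2)+O(r^4). \tag{5}$$

From now on $N,\omega,G$ refer to this $H$. We study the vector field

$$V=-\operatorname{adj}(G)\,\nabla F,$$

where adj denotes the adjugate of a $2\times2$ matrix. Define the *sectors* and the *strips* by

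$$S_j=i^j\{s>2,\ a>0\},\qquad T_j=i^j\{|s|\le2,\ a>0,\ b>0\}.$$

Together they partition a small punctured disc. Since $h_1-h_2=\frac12(a^2-b^2)+O(r^4)$, the strips lie within $O(r^3)$ of the diagonals, and $T_j$ separates $S_j$ from $S_{j+1}$. On $T_0$ the vector $\nu=r^8\nabla s$ satisfies

$$\nu=\tfrac12\nabla(h_1-h_2)-s\nabla r^8=\tfrac a2\,(1,-1)+O(r^3).$$

**Theorem 5.2:** For sufficiently small $r>0$:

a) $G(\xi,\xi)\ge cr^4|\xi|^2$.

b) On $S_0$ we have $V=(0,\ a^2(2a+b))+O(r^5)$.

c) On $T_0$ we have $-\langle\nu,V\rangle\ge cr^5|V|$.

d) $|V|\ge cr^3$.

**Proof:** We have $\nabla h_1=(a+ab^2+3a^2b,\ a^2b+a^3)+O(r^5)$. The entries of $G_{h_1}$ are therefore

$$G_{aa}=1+O(r^2),\qquad G_{ab}=2ab+3a^2+O(r^4),$$

$$G_{bb}=24r^4+96b^2r^2-2a^2b^2-6a^3b+\tfrac12a^4+O(r^6).$$

Now $2a^2b^2+6a^3b\le\frac72r^4$ and $(2ab+3a^2)^2\le16r^4$. So the determinant is at least $4r^4$, and part a holds for $G_{h_1}$. By symmetry it holds for $G_{h_2}$.

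Put $\lambda=\frac12(1+\mu'(s))\in[0,1]$. Because $\mu-s\mu'$ is bounded, differentiation gives

$$\begin{aligned}H&=\lambda h_1+(1-\lambda)h_2+O(r^8),\\ \nabla H&=\lambda\nabla h_1+(1-\lambda)\nabla h_2+O(r^7),\\ \nabla^2H&=\lambda\nabla^2h_1+(1-\lambda)\nabla^2h_2+r^{-8}\mu''(s)\,\nu\nu^T+O(r^6).\end{aligned} \tag{6}$$

The function $t^2/h$ is convex for $h>0$. Hence $G\ge\lambda G_{h_1}+(1-\lambda)G_{h_2}-O(r^6)$ as quadratic forms, which proves part a.

On $S_0$ we have $G=G_{h_1}$ and $\nabla F=\nabla h_1+O(r^5)$. Multiplying out gives part b.

On $T_0$ we have

$$\nabla F=\nabla H+\kappa\nu+O(r^5),\qquad\kappa=\tfrac12ab\,r^{-4}\mu''(s/2)\ge0,$$

$$G=G_0+r^{-8}\mu''(s)\,\nu\nu^T,\qquad G_0=\operatorname{diag}(\lambda,1-\lambda)+O(r^2).$$

The adjugate is linear on $2\times2$ matrices, and $\operatorname{adj}(\nu\nu^T)=(i\nu)(i\nu)^T$. Consequently

$$-\langle\nu,V\rangle=\langle\nu,\operatorname{adj}(G_0)\nabla F\rangle,\qquad\langle\nu,\operatorname{adj}(G_0)\nu\rangle=\tfrac14a^2+O(r^4).$$

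Suppose first that $|s|\le1$. Then $cr^{-2}\le\kappa\le Cr^{-2}$, so $-\langle\nu,V\rangle\ge c$. Also $\langle i\nu,\nabla F\rangle=O(r^2)$, so $|V|=O(r^{-5})$.

Suppose next that $1\le|s|\le2$. Then $G=G_0$ and $V=V_0-\kappa\operatorname{adj}(G_0)\nu$, where $V_0$ is given by the computation of part b or by its rotation. Up to $O(r^5)$ it equals $(0,3a^3)$ for $s\ge1$, and $(-a^3,0)$ for $s\le-1$. In both cases

$$-\langle\nu,V\rangle\ge c(r^4+\kappa r^2),\qquad|V|\le C(r^3+\kappa r).$$

This proves part c. Part d follows from part b on the sectors, and from $-\langle\nu,V\rangle\ge cr^4$ on the strips. //

**Theorem 5.3:** Let $u(t)$ be a polygonal path in a sufficiently small punctured disc, parametrized by arc length and tending to zero. Let $\theta(t)$ be continuous and piecewise linear. Suppose that on each segment

$$\Big|\dot u-\frac V{|V|}\Big|\le r^6,\qquad|\dot\theta-\omega(\dot u)|\le r^6.$$

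Then $\theta(t)\to-\infty$.

**Proof:** In $T_0$ theorem 5.2c gives $\dot s\le-cr^{-3}$. The path therefore leaves $T_0$ for $S_1$ after a length $O(r^3)$, and cannot enter $T_0$ from $S_1$. Since $\omega=O(r)$, this passage changes $\theta$ by $O(r^4)$.

In $S_0$ we have $|b|\le a+O(r^3)$. Theorem 5.2b gives

$$\dot a=O(r^2),\qquad\dot b=1+O(r^2),\qquad\dot\theta=-a\dot b+O(r^3).$$

So the path leaves $S_0$ after a length $O(r)$, during which $a$ changes by $O(r^3)$. It cannot enter $T_{-1}$, and so it enters $T_0$.

By symmetry the path visits the sectors in cyclic order forever. Let $R_j$ be the value of $\max(|a|,|b|)$ at its $j$-th entry into a sector. In a complete passage through $S_0$ the coordinate $b$ increases by $2R_j+O(R_j^3)$. Between consecutive entries we thus have

$$R_{j+1}=R_j+O(R_j^3),\qquad\Delta\theta=-2R_j^2+O(R_j^4),$$

and $\theta$ varies by $O(R_j^2)$ in between. Since $R_j\to0$ and $R_{j+1}\ge R_j(1-CR_j^2)$, the series $\sum R_j^2$ diverges. //

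## 6: THE FOUR-DIMENSIONAL CASE

For a large integer $L$ define

$$N_\pm=N\,(1\pm F^L),\qquad g=\tfrac14(N_+^2+N_-^2)=\tfrac12N^2+P,\qquad P=\tfrac12N^2F^{2L}.$$

We first show that the recursion

$$\nabla g(z^{k+1})=\nabla N(z^k) \tag{7}$$

follows the field $V$. Then we realize (7) as a scaling problem.

In this section *exponents* denoted by $C$ do not depend on $L$. Implied constants, and the meaning of "small $r$", may depend on $L$. By their formulas, $H$ and $F$ have derivatives $O(r^{-C})$ up to order three. By (5), the corresponding derivatives of $F^L$ are $O(r^{2L-C})$, and those of $P$ near $N=1$ are $O(r^{4L-C})$.

**Theorem 6.1:** Suppose $L$ is large enough. For every $z^0$ with sufficiently small $r>0$ there is a sequence satisfying (7), with $0<r_k\le2r_0$, whose set of limit points is the circle $\{(e^{i\theta},0)\}$.

**Proof:** Consider one step, from $z$ to $z'$. Since $\nabla N$ is constant on rays, we may assume $N(z)=1$. By theorem 5.1 the Hessian of $\frac12N^2$ at $z$ is

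$$A=dN^2+(d\theta-\omega(du))^2+G(du,du)/H.$$

By theorem 5.2a, $A^{-1}=O(r^{-4})$. Let $\zeta=-A^{-1}\nabla P(z)$. Because $dP=F^{2L}dN+LF^{2L-1}dF$, we have

$$du(\zeta)=\xi:=-LHF^{2L-1}G^{-1}\nabla F,\qquad d\theta(\zeta)=\omega(\xi).$$

Thus $\xi$ is a positive multiple of $V$. Moreover $|\zeta|\le r^{4L-C}$. Theorem 5.2d gives $|G^{-1}\nabla F|\ge r^C$, and hence $|\xi|\ge r^{4L+C}$.

The map $z'\mapsto z'-A^{-1}(\nabla g(z')-\nabla N(z))$ sends $z$ to $z+\zeta$. On the ball of radius $2|\zeta|$ about $z$ its derivative is $O(r^{4L-C})$. It is therefore a contraction of that ball, and its fixed point solves (7) with $z'=z+\zeta+O(r^{8L-C})$. For any prescribed $K$, a sufficiently large $L$ now gives

$$|z'-z|\le r^K,\qquad u'-u=\xi+O(r^K|\xi|),\qquad\theta'-\theta=\omega(\xi)+O(r^K|\xi|). \tag{8}$$

Next,

$$\langle\nabla F,\xi\rangle=-\frac{G(\xi,\xi)\,|G^{-1}\nabla F|}{|\xi|}\le-r^C|\xi|.$$

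For large $K$, Taylor's formula and (8) give $F(u')\le F(u)-r^{4L+C}$. By (5) the step can be repeated indefinitely, with $0<r_k\le2r_0$ and $r_k\to0$. By (8) also $N(z^k)\to1$.

Join the points $(u_k,\theta_k)$ by segments. Along each segment $V/|V|$ and $\omega$ vary by $O(r^{K-C})$. For large $K$ theorem 5.3 applies, and $\theta_k\to-\infty$. Since $\theta_{k+1}-\theta_k\to0$, every angle is a limit point. //

Let $J(z_1,z_2)=(-z_2,z_1)$, and let $R_t=(\cos t)I+(\sin t)J$. These are orthogonal maps of $R^4$, with $R_\pi=-I$. Put $e=R_{\pi/8}(1,0)$.

**Theorem 6.2:** For large $L$ there is a strictly convex semialgebraic norm $\phi$ on $R^4$, of class $C^1$ away from the origin, such that $\phi(e)\ne\phi(ie)$ and, for small $r$,

$$\phi(R_{j\pi/4}z)=\begin{cases}N_+(z)&\text{if $j$ is even,}\\N_-(z)&\text{if $j$ is odd.}\end{cases} \tag{9}$$

**Proof:** Replacing $H$ by $H(1\pm F^L)$ changes $G$ by $O(r^{2L-C})$. By theorems 5.1 and 5.2a, both $N_\pm$ are curved for $0<r\le r_1$, if $r_1$ is small. By (6) we have $\nabla H=O(r)$, so they are $C^1$ also at $r=0$.

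Take $r_1$ so small that the four cones $R_{j\pi/4}\{r\le r_1\}$, $j=0,1,2,3$, are disjoint and miss $e$, and that $N_\pm\le|z_1|(1+r^2)$ for $r\le r_1$. Now $|z|=|z_1|\sqrt{1+4r^2}$. For $c_0<1$ close to one, $c_0|z|$ is therefore smaller than $N_\pm$ at $r=0$, and larger at $r=r_1$.

For $\alpha,\beta>0$ and small $\tau>0$ define

$$M(\alpha,\beta)=\frac{\alpha+\beta}2+\tau(\alpha+\beta)\,\mu\Big(\frac{\alpha-\beta}{2\tau(\alpha+\beta)}\Big).$$

This function is convex and homogeneous. It equals $\max(\alpha,\beta)$ when $|\alpha-\beta|\ge2\tau(\alpha+\beta)$. Its two partial derivatives are consequently nonnegative, and not both zero.

On the four cones put $\phi(R_{j\pi/4}z)=M(N_\pm(z),c_0|z|)$, with the sign as in (9). Elsewhere put $\phi=c_0|\cdot|$. For small $\tau$ the definitions agree near the boundaries of the cones, and (9) holds. The function $\phi$ is positive, even, semialgebraic, and $C^1$ away from the origin. By the chain rule it is curved outside the four planes $R_{j\pi/4}\{z_2=0\}$.

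Now add a small positive multiple of

$$|z|\,\max\big(0,\ \langle z,e\rangle^2/|z|^2-c_1\big)^3,$$

with $c_1<1$ so close to one that this term vanishes on the four cones. All these properties are preserved, and $\phi(e)>\phi(ie)$.

The four planes have codimension two, so the segments that miss them are dense among all segments. Hence $\phi$ is convex. Its unit sphere contains no segment, because $\phi$ is curved outside the planes and Euclidean on each of them. //

**Theorem 6.3:** Let $p\ge4$. Take four objects, numbered modulo 4, with unit weights and with $\delta_{j,j+1}=\sqrt2$ and $\delta_{j,j+2}=2$. There are a strictly convex semialgebraic norm on $R^p$, of class $C^1$ away from the origin, and a start $X^0$, with the following properties.

a) Each step of (1) is uniquely determined, and $\sigma(X^k)$ decreases to zero.

b) The limit points of $X^k$ form a circle of configurations with zero loss.

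c) The sequence cannot be made convergent by applying an isometry of the normed space to each $X^k$.

**Proof:** Let $p=4$, and take the norm of theorem 6.2. Let $X(z)$ have rows $x_j=J^jz$, with $r$ small. Then

$$x_j-x_{j+2}=2J^jz,\qquad x_j-x_{j\pm1}=\sqrt2\,J^jR_{\mp\pi/4}z.$$

By (9) the diagonals have length $2N_+(z)$, and the sides have length $\sqrt2N_-(z)$. Differentiate (9), and use $R_{\pi/4}+R_{-\pi/4}=\sqrt2I$. We find that row $j$ of $\nabla\rho$ at $X(z)$ is

$$2J^j(\nabla N_++\nabla N_-)=4J^j\nabla N(z),$$

and that row $j$ of $\nabla\frac12\eta^2$ is

$$2J^j(N_+\nabla N_++N_-\nabla N_-)=4J^j\nabla g(z).$$

If $z^k$ is a sequence from theorem 6.1, then $X^k=X(z^k)$ therefore satisfies the optimality condition in (1). Each step is unique, because $\rho$ is differentiable at $X^k$ and $\eta^2$ is strictly convex. Moreover

$$\sigma(X(z))=8(1-N_+(z))^2+8(1-N_-(z))^2,$$

which vanishes on the limit circle. This proves parts a and b.

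For part c consider

$$I(X)=\phi\big(\cos\tfrac\pi8\,(x_0-x_2)+\sin\tfrac\pi8\,(x_1-x_3)\big).$$

This function is continuous. It is invariant under surjective isometries, since these are affine by the Mazur-Ulam theorem. But $I(X^k)=2\phi(R_{\pi/8}z^k)$ has the two different limit points $2\phi(e)$ and $2\phi(ie)$.

For $p>4$ use the norm $(\phi(x)^2+|x'|^2)^{1/2}$ on $R^4\times R^{p-4}$, and append zero columns to the $X^k$. //

## 7: GENERAL RATIOS OF GAUGES

Robert's algorithm maximizes the ratio $\rho/\eta$ of any two gauges on $R^d$. Up to normalization it is again (1), and it has the same critical dimension.

**Theorem 7.1:**

a) If $d\le3$, both gauges are semialgebraic, and $\eta$ is strictly convex, then the iterates converge from every start.

b) On $R^4$ there are two strictly convex semialgebraic norms, of class $C^1$ away from the origin, for which the iterates fail to converge from a nonempty open set of starts.

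**Proof:** The proof of theorem 3.2 applies to any two semialgebraic gauges. The proof of theorem 3.3 applies with the single term $\eta^2$ in place of the sum over pairs. Theorem 4.1, with $\phi=\eta$, then gives part a.

For part b take the norms $z\mapsto\rho(X(z))$ and $z\mapsto\eta(X(z))$ from the proof of theorem 6.3. Each difference $x_i-x_j$ is an invertible linear function of $z$, so they inherit the stated properties from $\phi$. For small $r$ we have $\rho=16N$ and $\frac12\eta^2=16g$. Thus the algorithm is (7), and theorem 6.1 applies. //

In the scaling problem itself, our bad starts form an open subset only of the subspace of configurations $X(z)$. We have not determined whether they can fill an open set of configurations. Nor do we treat versions of (1) in which the inner minimization is truncated.

## REFERENCES

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005, 16, 531-547.

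Alvarez, F., Bolte, J., and Brahic, O. Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim., 2004, 43, 477-501.

Berry, M.V. Quantal phase factors accompanying adiabatic changes. Proc. Roy. Soc. London A, 1984, 392, 45-57.

Bochnak, J., Coste, M., and Roy, M.-F. Real algebraic geometry. Berlin, Springer, 1998.

Bolte, J. and Pauwels, E. Curiosities and counterexamples in smooth convex optimization. Math. Programming, 2022, 195, 553-603.

De Leeuw, J. Applications of convex analysis to multidimensional scaling. In J.R. Barra et al. (eds), Recent developments in statistics. Amsterdam, North-Holland, 1977, 133-145.

De Leeuw, J. Convergence of the majorization method for multidimensional scaling. J. Classification, 1988, 5, 163-180.

De Leeuw, J. Convergence of SMACOF. arXiv:2407.12945, 2024.

Groenen, P.J.F., Mathar, R., and Heiser, W.J. The majorization approach to multidimensional scaling for Minkowski distances. J. Classification, 1995, 12, 3-19.

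Kurdyka, K. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier, 1998, 48, 769-783.

Le Thi, H.A., Huynh, V.N., and Pham Dinh, T. Convergence analysis of difference-of-convex algorithm with subanalytic data. J. Optim. Theory Appl., 2018, 179, 103-126.

Liu, T., Pong, T.K., and Takeda, A. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. Comput. Optim. Appl., 2019, 73, 69-100.

Niu, Y.-S. On the convergence analysis of DCA. arXiv:2211.10942, 2022.

Niu, Y.-S. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926, 2026.

Pancharatnam, S. Generalized theory of interference, and its applications. Proc. Indian Acad. Sci. A, 1956, 44, 247-262.

Pawłucki, W. Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math., 1984, 32, 555-560.

Robert, F. Calcul du rapport maximal de deux normes sur $R^n$. R.I.R.O., 1967, 1, 97-118.
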